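\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\title{On the Existence of Almost Hamiltonian Paths for Zadeh's Rule with Adversarial Ties on Acyclic Unique Sink Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aoshima, Avis, Deering, Matsumoto and Moriyama asked whether Zadeh's least entered rule, with suitably broken ties, can follow a Hamiltonian path on an acyclic unique sink orientation of the $d$-cube for every $d$. We show that this is asymptotically true: for some $c>0$ and all large $d$, the rule can be made to visit at least $(1-d^{-c})2^d$ vertices. The best earlier bound that we know, which uses a fixed list to break ties, is $\Omega(2^{d/6})$. We also show that their lower bound of about $2^{d-2}/d$ on the uses of each signed direction extends to such almost Hamiltonian paths, and is asymptotically tight for them. The existence of exactly Hamiltonian paths remains open.
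\end{abstract}

\section{Introduction}

Klee and Minty \cite{KM} showed that the simplex method can visit every vertex of a deformed cube. Their path uses some variables far more often than others. Zadeh \cite{Za} proposed to prevent this by always choosing an improving variable that has entered the basis least often. His rule resisted analysis until Friedmann's subexponential lower bound \cite{Fr} (see also \cite{DH}), which Disser, Friedmann and Hopp \cite{DFH} improved to an exponential one. These results leave open whether balancing the variables saves anything at all over visiting every vertex.

A natural setting for this question is an \emph{acyclic unique sink orientation} (AUSO) of the $d$-cube, an acyclic orientation in which every face has exactly one sink \cite{SW}. We regard vertices as subsets of the $d$ \emph{directions} and call $|x|$ the \emph{weight} of $x$. A step in signed direction $+i$ \emph{raises} $i$, and a step in signed direction $-i$ \emph{lowers} it. Let $h(\pm i)$ count the earlier uses of $\pm i$. A directed path is a \emph{Zadeh path} if each step minimizes $h$ among the outgoing signed directions. Thus, as in \cite{A}, ties may be broken in favour of the construction.

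Aoshima et al.\ \cite{A} found Hamiltonian Zadeh paths by computer for $d\le9$ and asked for a general construction. For three other history based rules they proved that Hamiltonian paths cease to exist in small dimension. Thomas \cite{Th} later constructed Zadeh paths of length $\Omega(2^{d/6})$, even with ties broken by a fixed list. We know of no better published bound for AUSOs. Our main result determines the worst case up to a factor $1+o(1)$.

\begin{thm}\label{main}
There is a constant $c>0$ such that, for every sufficiently large $d$, some AUSO of the $d$-cube has a Zadeh path that starts at the source and has at least $(1-d^{-c})2^d$ vertices.
\end{thm}

The tie breaking is tailored to the orientation, and we do not claim that the orientation comes from a linear program.

Theorem 3.2 of \cite{A} says that a Hamiltonian Zadeh path uses every signed direction at least $2^{d-2}/d-3/2$ times, about half the average. Its proof extends to almost Hamiltonian paths. Theorem \ref{least} shows that for these the factor one half cannot be improved.

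We use several known ideas. Reversing a matching in the uniform orientation is a standard source of unique sink orientations \cite{Ma,SS}. Our packing lemma adapts Behrend's use of convexity \cite{Be}. Staircases in products of cycles appear in the construction of Gray codes with long bit runs \cite{GG}. Extra moves that only balance the history are used in \cite{Th}. The difficulty here is that nearly every vertex must be visited, so almost no space can be set aside for such moves.

Section \ref{rounds} reduces the problem to finding a path that raises the directions in rounds. Section \ref{crowns} shows how to cover most of a cube by cycles that each use one block of directions. Section \ref{construction} combines many such covers to prove Theorem \ref{main}. Section \ref{leastsec} treats the least-used direction.

\section{Zadeh's rule on reversed matchings}\label{rounds}

The \emph{uniform orientation} directs each edge towards its heavier end. Schurr and Szab\'o \cite[Corollary 6]{SS} proved the following. If all vertices of a face of a unique sink orientation agree on the orientations of the edges leaving that face, then the face may be given any other unique sink orientation. In particular, pairwise disjoint faces of the uniform orientation may be reoriented in this way.

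A \emph{round} is a walk that raises every direction exactly once. The tail of a lowering step is a \emph{top}, and its head is a \emph{bottom}. We say that $v$ \emph{covers} $u$ if $u\subset v$ and $|v|=|u|+1$. A walk is \emph{alternating} if it raises and lowers in turn. Two vertex sets are \emph{separated} if their distance is at least two.

\begin{lem}\label{criterion}
Let $P$ be a path from $\emptyset$ that is a concatenation of rounds and has no two consecutive lowering steps. Suppose that whenever a top $v$ covers a bottom $u$, either $vu$ is a step of $P$ or $u$ precedes $v$. Reverse the lowering steps of $P$ in the uniform orientation. The result is an AUSO on which $P$ is a Zadeh path.
\end{lem}

\begin{proof}
The reversed edges form a matching, so we have a unique sink orientation. A directed cycle raises as often as it lowers and never lowers twice in a row, so it alternates. Each of its edges then moves forward along $P$, which is impossible.

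In round $r$, each $h(+i)$ is $r-1$ or $r$. At a top there is just one outgoing negative direction $-i$, and $h(-i)=h(+i)-1\le r-1$. At any other vertex all outgoing directions are positive, and $P$ takes one with history $r-1$.
\end{proof}

A \emph{crown} on a set $D$ of directions is an induced alternating cycle that raises each direction of $D$ once and uses no other direction.

\begin{lem}\label{crown}
Let $b_1,\dots,b_k\in x$ and $a_1,\dots,a_l\notin x$ be distinct directions, with $k\ge1$ and $l\ge3$. The vertices whose symmetric differences with $x$ are
\begin{gather*}
\emptyset,\ a_1,\ a_1b_1,\ a_1a_2b_1,\ a_1a_2b_1b_2,\ a_1a_2b_2,\ \dots,\ a_1a_2b_{k-1}b_k,\ a_1a_2b_k,\\
a_2b_k,\ a_2a_3b_k,\ a_3b_k,\ \dots,\ a_{l-1}a_lb_k,\ a_lb_k,\ a_l
\end{gather*}
form a crown on these directions.
\end{lem}

\begin{proof}
The weights alternate between $|x|$ and $|x|+1$. The directions raised are $a_1,a_2,b_1,\dots,b_{k-1},a_3,\dots,a_l,b_k$. By inspection, a listed set covers another only if the two are cyclically consecutive.
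\end{proof}

\begin{lem}\label{leg}
Let $x\ne x'$ and $|x|\le|x'|$. Let $D\supseteq x'\setminus x$ contain at least two directions in $x$ and at least two outside $x\cup x'$. Take any shortest path from $x$ to $x'$ that begins by raising and alternates while something remains to be lowered. Its first edge can be replaced by an alternating path, within distance $4$ of $x$ and using only directions of $D$, so that the result is an induced path raising exactly the directions of $D$, once each.
\end{lem}

We call the result a \emph{leg} with direction set $D$. Its vertices have weight at least $|x|$, and its bottoms have weight $|x|$.

\begin{proof}
Let $a_l$ be the first direction raised, and let $i$ be the first direction lowered, if there is one. Let $a_1,\dots,a_{l-1}$ list $D\setminus(x\cup x')$, and let $b_1,\dots,b_k$ list $D\cap x$ with $b_k\ne i$. Replace the first edge by the rest of the crown of Lemma \ref{crown}.

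We must exclude chords from the crown to the remaining vertices, which we again write as differences from $x$. No listed set contains both $a_l$ and $i$, and $\{i\}$ is not listed. So the only listed neighbour of $a_li$ is $a_l$. Every other remaining set contains the second direction raised by the shortest path, which occurs in no listed set. Deleting that direction gives a listed set only when it gives the predecessor $a_l$.
\end{proof}

The next lemma will keep different legs apart.

\begin{lem}\label{lex}
Let $x_1<\dots<x_N$ be binary words of length $m$ in lexicographic order. Let $E_i$ be the face obtained by fixing the longest common prefix of $x_i$ and $x_{i+1}$. These faces can be coloured with $(m+1)^{20}$ colours so that faces of the same colour have distance at least $20$.
\end{lem}

\begin{proof}
No prefix occurs twice. For each length, use a new palette to colour the words of that length greedily, so that words within distance $19$ get different colours.
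\end{proof}

\section{Packing and traversing crowns}\label{crowns}

\begin{lem}\label{packing}
Fix an integer $r\ge1$. For large $q$ and $|k-q/2|\le2q^{2/3}$, levels $k$ and $k+1$ of the $q$-cube contain at least $\binom qk/q^{1+3/r}$ pairwise separated crowns on all $q$ directions.
\end{lem}

\begin{proof}
Number the directions from $0$. Put $w=\lceil4\log_2q\rceil$ and $J=\lceil q^{1/r}\rceil$, and let $v_0,v_1,\dots$ be a Hamiltonian path of the grid $\{0,\dots,J-1\}^r$. Give direction $i$ the label
\[
\alpha(i)=(v,\|v\|^2,s,s^2),\qquad v=v_{\lfloor i/w\rfloor},\quad s=i\bmod 2w,
\]
in $\mathbb Z_{2J}^r\times\mathbb Z_{2rJ^2}\times\mathbb Z_{4w}\times\mathbb Z_{8w^2}$. This group has order $O(q^{1+2/r}w^3)$. The labels are distinct, and a sum of two labels does not wrap around. We claim that
\begin{equation}\label{unique}
|i-j|\le w\ \text{ and }\ \alpha(i)+\alpha(j)=\alpha(i')+\alpha(j')
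\quad\Longrightarrow\quad\{i,j\}=\{i',j'\}.
\end{equation}
Indeed, the sum determines the distance between the two grid points by the parallelogram law. This distance is $0$ or $1$, so the sum determines the two points. Hence $i,j,i',j'$ lie among $2w$ consecutive integers, and the last two coordinates determine the pair of residues.

At least half of the vertices $x$ of weight $k$ have no $w$ consecutive equal bits. The \emph{type} of such an $x$ consists of $\sum_{i\in x}\alpha(i)$ and the positions of its first two zeros and its first one. There are $O(q^{1+2/r}w^6)$ types, so some type contains at least $\binom qk/q^{1+3/r}$ vertices. For each $x$ of this type take the crown of Lemma \ref{crown}, listing its zeros in increasing order and its ones in decreasing order. Then $a_1,a_2,b_k$ are the three recorded positions.

Outside these three positions, each vertex of the crown is $x+\xi$, where $\xi$ is $0$, $\pm e_i$, or $\pm(e_i+e_j)$ with $|i-j|\le w$. If the crowns of $x$ and $x'$ are not separated, then
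\[
x-x'=\xi'-\xi+\eta,
\]
where $\eta$ is zero or a signed unit vector. The right side has at most five signed unit terms. There are equally many of each sign, and their signed labels sum to zero. If there is one of each sign, they cancel. If there are two of each sign, then $\xi$ or $\xi'$ supplies both terms of one sign, and they cancel by \eqref{unique}. Thus $x=x'$.
\end{proof}

These crowns cover only a small fraction of the cube. We amplify this fraction by using many blocks of directions.

Suppose that the cube of each of $n$ blocks has a family of disjoint \emph{tiles}. Each tile occupies two consecutive levels, and tiles occupying the same two levels are separated. The \emph{active block} of $x=(x_1,\dots,x_n)$ is the first $a$ for which $x_a$ lies in a tile. Letting $x_a$ range over that tile gives the \emph{cell} of $x$. The cells partition the vertices that have an active block. Put
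\[
\lambda_i=n+1-i,\qquad g(x)=2\sum_i\lambda_i|x_i|.
\]
The \emph{potential} $\psi$ of a cell is $g(x)+\lambda_a$ for $x$ in its lower level, or equivalently $g(x)-\lambda_a$ for $x$ in its upper level.

\begin{lem}\label{potential}
If $v$ covers $u$ and they lie in different cells, then the cell of $v$ has larger potential.
\end{lem}

\begin{proof}
Let the edge belong to block $i$, and let the active blocks be $a$ and $a'$. If $i\ne\min(a,a')$, then $a=a'$, the tiles agree, and the potential rises by $2\lambda_i$. If $i=a=a'$, the tiles are distinct and adjacent, so that of $v$ occupies a higher pair of levels. Otherwise $i=\min(a,a')<\max(a,a')$, and the rise is at least $2\lambda_i-\lambda_a-\lambda_{a'}>0$.
\end{proof}

A \emph{copy} of a graph $H$ consists of vertices $x+e_v$ for $v\in V(H)$ and $x+e_v+e_w$ for $vw\in E(H)$, where the $e_v$ are distinct directions outside $x$. It induces the subdivision of $H$. Its size is $\|H\|=|V(H)|+|E(H)|$. Moving from $v$ to $w$ raises $e_w$ and then lowers $e_v$.

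\begin{lem}\label{control}
For every graph $H$ with $\nu\ge2$ vertices and at least one edge, and every $t\ge2$, there is a cube of dimension $(\nu t)^{O(1)}$ with a system of cells as above, such that each cell is a copy of $H$ and the cells cover all but a fraction $1/t$ of the cube.
\end{lem}

\begin{proof}
In a block of dimension $2\nu$, at least half of the vertices have $\nu$ or more zeros. Greedily choose base points $x$ among them at mutual distance at least $6$. Their copies of $H$ are separated and cover a fraction $\nu^{-O(1)}$ of the block. Now take $t\nu^{O(1)}$ blocks.
\end{proof}

Finally, we show that many paths can go round one crown while wasting little space. Let $Z$ be a crown of length $2q$, cut into $L$ consecutively numbered arcs, each with at least $L+2$ vertices. Here $L\ge4$ is even. The \emph{gates} are the lower vertices of the even arcs and the upper vertices of the odd arcs.

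\begin{lem}\label{stairs}
Let $f_0,\dots,f_{L+2}$ be an induced alternating path in another cube, beginning with a raising step. Choose one gate in each arc of $Z$. In the product there are disjoint induced alternating paths, one from $(f_0,z)$ to $(f_{L+2},z)$ for each chosen gate $z$. Each begins by raising and goes once along $f$ and once round $Z$. Paths whose gates have equal weight are separated.
\end{lem}

\begin{proof}
Number the positions along $Z$ by integers, with the lower vertices even. Let the gates have positions $x_1<\dots<x_L$, so that $x_j\equiv j\pmod2$, and put $x_{j+L}=x_j+2q$. Over $f_k$, each path $j\equiv k\pmod 2$ advances to position
\[
\min(x_{j+k+1}-k-1,\ x_j+2q),
\]
and the other paths rest. All then step to $f_{k+1}$, unless $k=L+2$.

The displayed position is nondecreasing in $k$ and has the parity of $j$. It follows that each path alternates and begins by raising. Since $x_{j+2}-x_j\ge L+2$, the position is $x_j+2q$ for $k\ge L+1$.

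While path $j$ moves, path $j+1$ rests strictly ahead, at $\min(x_{j+k+1}-k,x_{j+1}+2q)$. So each moving path stays strictly between two resting ones. This gives disjointness. It also shows that, over one $f_k$, there are no chords and no edges between different paths of equal parity. Now consider an edge from $(f_k,z)$ to $(f_{k+1},z)$ whose ends lie on paths of equal parity. At one of its ends the path is resting, and therefore uses this edge.
\end{proof}

\section{Constructing an almost Hamiltonian path}\label{construction}

Almost all directions will belong to $n$ large blocks. A round visits $n$ places in a small control graph, and at each place goes round a crown in a different block. The few other directions are raised in parts of the cube of negligible size.

\subsection{Preliminaries}

Let $t=\lfloor d^{2c}\rfloor$ and put
\[
n=t^3,\qquad\Delta=t^4,\qquad\mu=t^6,\qquad K=t^{12}.
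\]
Every exponent in an expression $t^{O(1)}$ below is independent of $c$. We split the directions into four sets $R,C,B,X$, and call a subset of one of them a \emph{state}.

\paragraph{The flags $R$.}
The set $R$ consists of seven \emph{flags} $F_0,\dots,F_6$ of size $\ell$ and a \emph{store} of size $4\ell$. The last four flags are needed only in Section \ref{leastsec}. A state $\rho\subseteq R$ is \emph{regular} if each flag has at least $20$ ones and $20$ zeros, and the store has at least $\ell+2$ zeros. Choose $\ell=O(\log t)$ so that all but a fraction $1/t$ of the states are regular.

Call the last two zeros of the store \emph{spare}. To \emph{empty} a flag, alternately raise a non-spare zero of the store and lower a one of the flag, until the flag has no ones. To \emph{refill} it, reverse this path.

\paragraph{The control $C$.}
A \emph{scheme} is a triple consisting of an index in $\{1,\dots,K\}$, a \emph{pointer} in $\{-t^2,\dots,n\}$, and a bit. For each scheme $\gamma$ and \emph{offset} $\phi\in\{1-n,\dots,\Delta+n\}$, the graph $H$ contains $\mu$ paths labelled $(\gamma,\phi)$. These paths are disjoint, have $L/2+1$ edges each, and are called \emph{stretches}. Their number is
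\[
\sigma=2K(n+t^2+1)(\Delta+2n)\mu=(1+O(1/t))\,2Kn\Delta\mu.
\]
The other vertices of $H$ are \emph{ports}:
\begin{itemize}
\item one \emph{home};
\item for each regular $\rho$ and $p\in\{0,1\}$, an \emph{entry} port, an \emph{exit} port and two \emph{escape} ports;
\item for each such $\rho,p$, each $j<2n$, and each of $(2n)^{20}+2$ colours, a \emph{counter} port.
\end{itemize}
Join all ports and ends of stretches pairwise by edges, called \emph{links}. There are $\omega=t^{O(1)}$ such vertices, and $\omega$ does not depend on $L$. Set $L=2t\omega^2$. Then $\|H\|=(1+O(1/t))\sigma L$.

Let $C$ be the directions of the cube given by Lemma \ref{control}. Its cells are denoted by $\Gamma$, and their potentials by $\psi(\Gamma)$. Colour the pairs $(\Gamma,\rho)$ so that distinct pairs have different colours $\chi(\Gamma,\rho)$ whenever their cells are within distance $20$. Cells have diameter at most $4$, and $|C|$ and $2^{|R|}$ are $t^{O(1)}$. So $t^{O(1)}$ colours suffice.

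\paragraph{The counter $B$ and the blocks $X$.}
Choose $m=|B|\in[n,2n)$ so that the remaining directions $X$ split into $n$ blocks of equal size $q$. Since $q=(d-t^{O(1)})/n$, taking $c$ small makes $q$ exceed every fixed power of $t$ needed below.

\subsection{Allotting the stretches}

Apply Lemma \ref{packing} with a constant $r$ for which $q^{3/r}\le t$. For each even $k$ in its range, keep exactly $\lfloor\binom qk/(qt)\rfloor$ crowns. The resulting family covers a fraction $(1+O(1/t))/t$ of every level within $q^{2/3}$ of $q/2$. Cut each crown into $L$ arcs, as equally as possible.

For each index in $\{1,\dots,K\}$ and each block, apply an independent random permutation of the directions to this family. A scheme $\gamma$ uses as tiles the families belonging to its index, except that blocks before its pointer have no tiles. Its cells are crowns $Z$ in the cube on $X$, with potentials $\psi_\gamma(Z)$. The function $g$ is the same for all schemes.

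The bit of the scheme says whether to shift the numbering of the arcs by one. Thus each vertex of a crown is a gate for exactly one value of the bit. For $y\subseteq X$, say that $\gamma$ \emph{serves} $(y,a)$ if $a$ is the active block of $y$ and $y$ is a gate of its crown.

\begin{lem}\label{served}
The permutations can be chosen so that, for all but a fraction $O(1/t)$ of the states $y$, every pair $(y,a)$ is served by at least $K'=(1-O(1/t))K$ schemes.
\end{lem}

\begin{proof}
We may assume that all block weights of $y$ are within $q^{2/3}$ of $q/2$. For one index, the blocks of $y$ lie on crowns independently, with probabilities between two numbers $p_-\le p_+$ of the form $(1+O(1/t))/t$. Considering the pointers $a-u$, the expected number of schemes with this index that serve $(y,a)$ is at least
\[
\sum_{u=0}^{t^2}p_-(1-p_+)^u=1-O(1/t).
\]
The number itself is at most $2n$. By Chebyshev's inequality, the total over all indices falls $K/t$ below its mean with probability at most $4n^2t^2/K=4t^{-4}$. Sum over the $n$ blocks and average over $y$.
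\end{proof}

Fix such permutations and discard the exceptional $y$. Let $M$ be the least integer with
\[
\frac{q/L+1}{M\Delta K'}\le(1-1/t)\mu.
\]
For small $c$, we may take all the colours $\chi(\Gamma,\rho)$ from $\{1,\dots,M\}$. Moreover $M=(1+O(1/t))q/(L\Delta K\mu)$, so
\begin{equation}\label{budget}
\|H\|M\le(1+O(1/t))\,2nq\le(1+O(1/t))\,2d.
\end{equation}

Each $y$ now chooses, independently and uniformly, a colour in $\{1,\dots,M\}$, a number $\delta(y)\in\{1,\dots,\Delta\}$, and for each $a$ a scheme $\gamma$ serving $(y,a)$. If $Z$ is the crown of $y$ in that scheme, the \emph{request} $(y,a)$ has offset
\begin{equation}\label{offset}
\phi=g(y)+\delta(y)-\psi_\gamma(Z)\in\{1-n,\dots,\Delta+n\}.
\end{equation}
Put requests in the same \emph{bin} if they agree in colour, scheme, offset, crown and arc. Discard $y$ if one of its bins contains more than $\mu$ requests.

At most $q/L+1$ states can contribute to a given bin. They do so independently, each with probability at most $1/(M\Delta K')$. By Chebyshev's inequality, a given request shares its bin with $\mu$ or more others with probability at most $t^2/\mu=t^{-4}$. So $y$ is discarded with probability at most $1/t$, whatever its own choices.

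Call $(\Gamma,\rho,y)$ \emph{admissible} if $\rho$ is regular, $y$ survives, and $y$ has colour $\chi(\Gamma,\rho)$. By averaging, we can fix all choices so that the number of admissible triples is at least
\begin{equation}\label{triples}
(1-O(1/t))\,\frac{2^{|C|+|R|+|X|}}{\|H\|M}.
\end{equation}

Allot different stretches labelled $(\gamma,\phi)$ to the surviving requests in each bin. For a given colour, stretch and crown, there is now at most one request in each arc. Choose arbitrary gates in the other arcs and fix the system of paths given by Lemma \ref{stairs}. Each request thereby receives a path through its stretch. The $n$ stretches of one state $y$ are distinct, since their schemes are distinct.

\subsection{The path}

There is one \emph{tour} for each admissible $(\Gamma,\rho,y)$ and each integer $j\in[m/3,2m/3]$. Let $o(\Gamma)$ be the home vertex of $\Gamma$, and put
\[
k=|o(\Gamma)|+|\rho|+j+|y|,\qquad T=g(y)+\delta(y)+|\rho|+j.
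\]
Sort the tours lexicographically by $(k,\psi(\Gamma),T,\rho,j)$. This gives $d^{O(1)}$ classes of ties. Sort each class lexicographically by the binary word $(o(\Gamma),y)$.

Consecutive tours will be joined by \emph{connectors}. Colour the connectors inside each class by Lemma \ref{lex}, using a new palette for each class. Give each connector between classes its own colour. This takes $d^{O(1)}$ colours.

Call the first $\lfloor m/3\rfloor$ bits of a state of $B$ its \emph{tag}. Choose one tag, a \emph{codeword}, for each connector colour, and two more for the two ends of the whole sequence. We require each codeword to have at least three ones and three zeros, and any two to have distance at least $20$. A greedy choice works because $m\ge d^{c}$. A state of $B$ is \emph{ordinary} if its weight lies in $[m/3,2m/3]$ and its tag is not a codeword. All but a fraction $O(1/t)$ of the states are ordinary.

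\paragraph{Tours.}
Fix a tour, and let $p$ be the parity of $j+|y|$. Apart from home, it uses only ports indexed by its $\rho$ and $p$, and for counter ports also by its $j$. List the ordinary states of weight $j$ lexicographically as $\beta_1,\dots,\beta_N$. Let $\beta_0$ and $\beta_{N+1}$ be states of weight $j$ whose tags are the codewords of the preceding and following connectors. For the first and last tours use the two extra codewords. Colour the pairs $(\beta_i,\beta_{i+1})$ by Lemma \ref{lex}, giving the first and last pairs two new colours.

The tour has one round for each $i=0,\dots,N$. The round starts at home in $\Gamma$, or at the entry port if $i=0$, with the other three parts equal to $\rho,\beta_i,y$. It proceeds as follows.
\begin{enumerate}
\item For $a=1,\dots,n$, take the link to the start of the stretch allotted to $(y,a)$, and follow the path of that request.
\item Take the link to the first escape port and empty $F_p$. Take a leg to the second escape port, ending with the parts outside $C$ unchanged. Refill $F_p$.
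\item Take the link to the counter port with the colour of $(\beta_i,\beta_{i+1})$. Take a leg that changes $\beta_i$ to $\beta_{i+1}$, with direction set $B$ together with the two spare zeros.
\item Take the link to home, or to the exit port if $i=N$.
\end{enumerate}
The direction set of the leg in Step 2 consists of all directions of $C\cup R$ not raised elsewhere in these steps. The other flags supply the ones and zeros required by Lemma \ref{leg}. No vertex of $H$ is entered twice, and Step 1 raises each direction of $X$ once. So this is a round. It alternates and has $2d$ steps. Its bottoms have weight $k$ and its tops have weight $k+1$.

\paragraph{Connectors.}
Both ends of a connector have the same tag. Choose a one $i$ and a zero $i'$ of this codeword. The connector empties $F_2$, raises $i'$, lowers $i$, takes a leg, raises $i$, lowers $i'$, and refills $F_2$ to arrive at the start of the next tour. This determines the ends of the leg. They are distinct, since one lies over an exit port and the other over an entry port.

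The direction set of the leg consists of all directions not raised elsewhere in the connector. Each excluded direction is present at the start of the leg or absent at its end. The weight does not decrease, and the codeword supplies two further common ones and zeros. So Lemma \ref{leg} applies, and the connector is a round.

In the shortest path underlying this leg, first perform as many raising and lowering pairs as possible inside single flags. Then the weight of each flag stays within $4$ of the interval between its values at the two ends of the leg.

\paragraph{The opening round.}
Let the first tour start at $x$, with zeros $a_1,\dots,a_l$ and ones $b_1,\dots,b_k$. Begin with
\[
\emptyset,\ a_1,\ a_1a_2,\ a_2,\ \dots,\ a_l,\ a_lb_1,\ b_1,\ b_1b_2,\ b_1b_2b_3,\ \dots,\ x.
\]
Let $P$ be this round followed by all the tours and connectors. It has no two consecutive lowering steps.

\subsection{The validity of the construction}

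A \emph{clash} is either a repeated vertex of $P$, or a top $v$ covering a later bottom $u$ that is not its successor.

\begin{lem}\label{valid}
The walk $P$ has no clash.
\end{lem}

\begin{proof}
The opening round has no clash of its own. Its vertices before $x$ are lighter than all later vertices, and its tops have weight two. We may therefore ignore it.

Call a vertex \emph{hidden} if it lies strictly between an emptying path and the following refilling path. Assign the emptying path of a connector to the preceding tour, and its refilling path to the following tour. Then each vertex that is not hidden belongs to a tour and has its $C$-part in the cell of that tour. We consider the two vertices of a supposed clash.

\emph{Case 1: one is hidden on a connector.}
It has at most four ones in $F_2$, whereas the rounds of a tour always have at least sixteen. So both vertices lie on connectors.

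Different connectors are separated. If their colours differ, their tags stay within distance $6$ of different codewords. If their colours agree, their $(C\cup X)$-parts stay within distance $8$ of two faces at distance at least $20$.

On a single connector, the bits $(i,i')$ are $(1,0)$ on the emptying and refilling paths, which have different $C$-parts. They are $(0,1)$ on the leg, which is induced. They are $(1,1)$ at two distinct tops, whose only cube neighbours with either of the other patterns are their neighbours on $P$. So there is no clash in this case.

\emph{Case 2: one is hidden in Step 2, and Case 1 does not apply.}
It has at most four ones in $F_p$. So the other vertex also belongs to Step 2 of a round with parity $p$. Their $(B\cup X)$-parts have equal parity and distance at most one, so they are equal. Hence the two pairs $(\Gamma,\rho)$ have the same colour. Their cells are within distance $11$, so the pairs are equal, and both vertices belong to the same round.

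In that round, the leg shares no direction with the emptying and refilling paths. Those two paths have $C$-parts at distance two. The three together therefore form an induced path, and there is no clash.

\emph{Case 3: neither is hidden.}
If a top covers a bottom, their tours have the same $k$. If their cells differ, Lemma \ref{potential} then puts the bottom in an earlier tour. So we may assume that both vertices lie over one cell $\Gamma$.

Every vertex over a link is a top. Its neighbours on $P$ are the two vertices below it over the ends of that link. Thus a clash at a link would give a repeated vertex over one of those ends. It remains to treat two vertices over the same port or the same stretch.

Over home there are no tops, and $(\rho,\beta,y)$ determines the visit. An entry, exit or escape port determines $\rho$ and $p$. By parity, the $(B\cup X)$-parts are equal, so both vertices lie on one emptying or refilling path, which is induced. A counter port determines $\rho$, $j$ and the parity of $|y|$. So both vertices belong to one tour, whose legs at that port are induced and separated by Lemma \ref{lex}.

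Finally, consider a stretch labelled $(\gamma,\phi)$. Each of the two vertices determines a triple $(\rho,\beta,Z)$, where $Z$ is the crown containing its $X$-part. If the triples agree, both vertices lie in one system from Lemma \ref{stairs}, each path of which is used at most once with this $(\Gamma,\rho,\beta)$. The paths are disjoint and induced, and those with the same $k$ are separated. If the triples differ, we have a top covering a bottom. By \eqref{offset}, each of their tours satisfies
\[
T=\phi+\psi_\gamma(Z)+|\rho|+|\beta|.
\]
This is larger for the top: directly if the edge belongs to $R$ or $B$, and by Lemma \ref{potential} if it belongs to $X$. So the bottom comes first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{criterion} and \ref{valid}, $P$ is a Zadeh path on an AUSO. Its first vertex is the source, since no edge at $\emptyset$ is reversed. There is a round of $2d$ steps for every admissible triple and every ordinary state. By \eqref{budget} and \eqref{triples}, the length of $P$ is at least
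\[
(1-O(1/t))\,\frac{2d\cdot2^{d}}{\|H\|M}\ge(1-O(1/t))\,2^d\ge(1-d^{-c})\,2^d.\qedhere
\]
\end{proof}

\section{The least-used direction}\label{leastsec}

The path $P$ uses all signed directions almost equally often. We now determine how far an almost Hamiltonian path can depart from this. Part (a) below is the argument of \cite[Theorem 3.2]{A}, applied to a path of any length.

\begin{thm}\label{least}
(a) A Zadeh path with $N$ vertices on an AUSO of the $d$-cube uses each signed direction at least $(N-1-2^{d-1})/(2d)-2$ times. For $N=(1-o(1))2^d$, this is $(1-o(1))2^{d-2}/d$.

(b) For all large $d$, some AUSO has a Zadeh path with $(1-O(d^{-c}))2^d$ vertices that uses each of $+d$ and $-d$ at most $2^{d-2}/(d-1)+1$ times.
\end{thm}

\begin{proof}
(a) Suppose one sign of direction $i$ is used $k$ times, so that the other is used at most $k+1$ times. Whenever the $i$-edge is outgoing, the chosen signed direction has history at most $k+1$. There are at most $2d(k+2)$ such steps. The $i$-edge is incoming at only $2^{d-1}$ vertices, so $N-1\le2d(k+2)+2^{d-1}$.

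(b) Let $P'$ be the path of Section \ref{construction} in dimension $d-1$. Let $P''$ be constructed in the same way, but with $F_3,F_4,F_5$ in place of $F_0,F_1,F_2$ and without the opening round. Let $W$ be the set of vertices in which one of $F_0,F_1,F_2$ has at most ten ones. Let $V$ be the face in which $F_6$ is full. Then $P'$ avoids $V$ and $P''$ avoids $W$.

In each round of $P'$, \emph{mark} one step inside $W$ that lowers a direction raised earlier in that round. The step $-a_1$ of the opening round, of the leg in Step 2, or of the leg of a connector will do.

Let $z$ be the union of $F_6$ and the $R$-part of the first vertex of $P''$. Prepend to $P''$ a leg from $z$ that raises all $d-1$ directions. This leg avoids $W$. Next delete the last step of $P'$ and append one more round. This round raises a direction outside $F_6$, reaching a vertex $x$ heavier than all earlier ones. It then takes a leg to $x\cup z$ that raises all the other directions, with the missing directions of $F_6$ last. Only its final vertex lies in $V$. Comparing weights shows that neither addition creates a clash. So the proof of Lemma \ref{criterion} gives acyclic orientations $O'$ and $O''$ for the extended paths.

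In the uniform orientation of the $d$-cube, reorient the following pairwise disjoint faces.
\begin{itemize}
\item For each marked step $vu$, orient $\{v,u\}\times\{0,1\}$ according to the order $(v,0),(v,1),(u,1),(u,0)$.
\item Reverse every other lowering edge of $P'$ in the facet $x_d=0$. If it lies inside $W$, also reverse it in the facet $x_d=1$.
\item Reverse the lowering edges of $P''$ in the facet $x_d=1$.
\item Direct all edges of $V\times\{0\}$ towards $(z,0)$.
\end{itemize}
This is a unique sink orientation. To see that it is acyclic, split the vertices into three parts:
\[
(V^{c}\times\{0\})\cup((W\setminus V)\times\{1\}),\qquad V\times\{0\},\qquad(W^{c}\cup V)\times\{1\}.
\]
The first part, and the union of the first two, are closed under taking subsets. No reoriented face meets two parts. So edges between parts go forward. A directed cycle in the first or third part would project to a nontrivial closed directed walk in $O'$ or $O''$. The second part is plainly acyclic.

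Follow $P'$ in the facet $x_d=0$, replacing each marked step by the other three sides of its square. Then descend to $(z,0)$, raise $d$, and follow $P''$ in the other facet. In round $r$, the three signed directions of the detour each have history $r-1$, which is minimal among those outgoing. If $r$ is the last round of $P'$, then $+d$ and all the outgoing directions in the descent have history $r-1$. Along $P''$, the $d$-edge is incoming. At all remaining steps the calculation in Lemma \ref{criterion} applies. So this is a Zadeh path, and it has the required length.

It uses $+d$ once for each round of $P'$, and $-d$ once fewer. Since $P'$ has at most $(2^{d-1}+d)/2$ raising steps, it has at most $2^{d-2}/(d-1)+1$ rounds.
\end{proof}

\section{Discussion}

With adversarial ties, Zadeh's rule saves only a vanishing fraction of the vertices of an AUSO in the worst case. Any obstruction to Hamiltonian Zadeh paths in high dimension can therefore account for at most a fraction $d^{-c}$ of the cube. We have not tried to optimize $c$, which is very small. Our construction leaves vertices unused at several stages, and it does not settle the exact question of \cite{A}.

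We rely on the freedom to raise the directions in a different order in each round. It would be interesting to know whether almost Hamiltonian paths exist when ties are broken by a fixed list, when the orientation comes from a linear program, or for the other history based rules studied in \cite{A}.

\end{document}
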